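\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hRad}{\widehat{\mathfrak{R}}}
\newcommand{\dprod}[2]{\langle #1, #2\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zb}{\overline{\mathbf{z}}}
\newcommand{\Zb}{\overline{\mathbf{Z}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vsigma}{\boldsymbol{\sigma}}
\newcommand{\vtheta}{\boldsymbol{\theta}}

\title{Learning with Missing Features:\\ A Short Proof of the Complexity Bound}
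\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Rademacher complexity bound of Rostamizadeh,
Agarwal and Bartlett for Imputed Ridge Regression. The proof treats the
training points as part of the feature map. The weight vectors are then outer
products with known norms, and one application each of the Cauchy--Schwarz and
Jensen inequalities finishes the argument. It also improves the factor
$1+\gamma+(\gamma+\gamma^2)\sqrt d$ in the bound to
$1+2\gamma+\gamma^2\sqrt d$, where $d$ is the dimension and $\gamma$ bounds
the norm of the imputation matrix. For $d\ge2$ the improved bound is tight in
the worst case, up to an absolute constant.
\end{abstract}

\section{Introduction}

A learner that receives incomplete examples has to decide both how to fill the
gaps and how to predict once they are filled. Rostamizadeh, Agarwal and
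Bartlett~\cite{rab} make the two decisions together, through a semidefinite
relaxation called Imputed Ridge Regression (IRR). The relaxation enlarges the
hypothesis class, so it must be shown that the larger class can still be
learned. This is the content of their Theorem~2, an $O(\sqrt{d/T})$ bound on
the Rademacher complexity for $T$ examples in dimension $d$. We regard it as
the main theorem of that paper. (Their Theorem~1 is a mirror descent regret
bound, whose proof they describe as standard, and we do not revisit it.)

In this note we prove a stronger form of the bound by a much shorter argument,
which relies on no result from~\cite{rab} or from learning theory. We then add
two complements, neither of which is used in the proof: a matching lower bound,
and a bound for the union of the classes over all training sets.

The closest earlier work is the proof in the appendix of~\cite{rab}, which is
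the only one we know of. We compare the two arguments in
Section~\ref{sec:upper}. Our ingredients are familiar. The last step is the
usual computation for linear classes~\cite{bm}. Representing a point by its
similarities to the training points is the idea of the empirical kernel map
(see~\cite{ss}), which we use with tensor-valued similarities. Products of dual
coefficients and kernel parameters are absorbed into a single weight vector in
the analysis of kernel learning by Cortes, Mohri and Rostamizadeh~\cite{cmr},
although there the training points stay in the weight vector. Complexities that
involve two samples are studied in general by Foster et al.~\cite{foster}. Our
contribution is to observe that this choice of features removes the estimates
that make up most of the original proof.

Section~\ref{sec:setting} defines the hypothesis class and
Section~\ref{sec:analysis} states the results. The full proof of the main bound
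is Appendix~\ref{app:main}.

\section{The Setting}
\label{sec:setting}

An \emph{example} is a pair $s=(\x,\z)$, where $\z\in\{0,1\}^d$ marks the
observed features and $\x\in\Rset^d$ is the instance with its missing entries
set to zero. Throughout, all examples satisfy $\|\x\|\le R$. We write
$\zb=\one-\z$ and $\Zb=\mathrm{diag}(\zb)$, and likewise for a second example
$s'=(\x',\z')$. Vectors, matrices and tensors all carry the entrywise inner
product and its Euclidean (Frobenius) norm. The entrywise product is denoted by
$\circ$ and the outer product by $\otimes$, so that
$\|\mathbf a\otimes\mathbf b\|=\|\mathbf a\|\,\|\mathbf b\|$.

\subsection{The IRR hypothesis class}

For a matrix $\M\in\Rset^{d\times d}$ and a tensor
$\N\in\Rset^{d\times d\times d}$ with slices $[\N_k]_{a,b}=[\N]_{a,b,k}$, IRR
measures the similarity of two examples by
\begin{equation}
\label{eq:kernel}
K_{\M\N}(s,s')=\x^\top\x'+\x^\top\M\Zb\x'+\x^\top\Zb'\M^\top\x'
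 +\sum_{k=1}^d[\zb]_k[\zb']_k\,\x^\top\N_k\x'.
\end{equation}
Fix $B,\lambda>0$ and $\gamma\ge0$. The class that~\cite{rab} associates with a
training set $S=(s_1,\dots,s_T)$ is
\begin{equation*}
\cH_S=\Big\{s'\mapsto\sum_{i=1}^T\alpha_iK_{\M\N}(s_i,s')\;:\;
\|\M\|\le\gamma,\ \|\N\|\le\gamma^2,\
\|\valpha\|\le\frac{B}{\lambda\sqrt T}\Big\}.
\end{equation*}
Here $\lambda$ is the ridge parameter and $B$ bounds the absolute values of the
labels. The labels play no further role.

\subsection{Rademacher complexity}

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. The empirical
Rademacher complexity of a class $\cH$ on a sample $S'=(s'_1,\dots,s'_T)$ is
\begin{equation*}
\hRad_{S'}(\cH)=\frac1T\,\E_{\vsigma}\sup_{h\in\cH}
\Big|\sum_{t=1}^T\sigma_th(s'_t)\Big|,
\end{equation*}
and $\Rad_T(\cH)$ is its expectation over the sample. In this notation,
Theorem~2 of~\cite{rab} reads
\begin{equation}
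\label{eq:original}
\Rad_T(\cH_S)\le\big(1+\gamma+(\gamma+\gamma^2)\sqrt d\big)
\frac{BR^2}{\lambda\sqrt T}.
\end{equation}

\section{Theoretical Analysis of IRR}
\label{sec:analysis}

\subsection{Upper bound}
\label{sec:upper}

Our main result holds for every pair of samples. It therefore applies whether
the training set is fixed, drawn independently of $S'$, or equal to $S'$.

\begin{theorem}
\label{thm:main}
For all samples $S$ and $S'$ of size $T$,
\begin{equation*}
\hRad_{S'}(\cH_S)\le\big(1+2\gamma+\gamma^2\sqrt d\big)
\frac{BR^2}{\lambda\sqrt T}.
\end{equation*}
In particular, \eqref{eq:original} holds.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. It differs from the original in
where the training points are placed when Cauchy--Schwarz is applied.
In~\cite{rab} they are grouped with the parameters $\valpha,\M,\N$. Each of the
four terms of~\eqref{eq:kernel} then leaves a supremum in which parameters and
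training points are mixed, such as
\begin{equation*}
\sup_{\valpha,\M}\Big(\sum_{k=1}^d\Big\|\sum_{i=1}^T
\alpha_i[\x_i]_k[\M]_{:,k}\Big\|^2\Big)^{1/2}.
\end{equation*}
These suprema are bounded one at a time, by forming a Gram matrix, passing from
its largest eigenvalue to its trace, and estimating the trace.

However, the supremum over $\cH_S$ does not range over the training points, so
they may be grouped with the sample instead. What remains on the parameter side
is $\valpha$, $\valpha\otimes\M$ and $\valpha\otimes\N$. Their norms are
bounded by the definition of the class, and none of the four suprema arises.

This also accounts for the better constant. In the third term
of~\eqref{eq:kernel}, separating $\x$ from the mask $\Zb'$ turns the mask into
a vector of norm up to $\sqrt d$. When the two stay together, the mask is a
coordinate projection and costs nothing.

\subsection{Lower bound}

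The improvement can exceed any constant factor. For $\gamma=d^{-1/4}$, the
leading factor in~\eqref{eq:original} is larger than $d^{1/4}$, while that of
Theorem~\ref{thm:main} is at most $4$. The next proposition, proved in
Appendix~\ref{app:lower}, shows that no further gain of this kind is possible
for the class $\cH_S$.

\begin{proposition}
\label{prop:lower}
For $d\ge2$ there is a distribution on examples such that, for all
$T,B,\lambda,\gamma$ and all samples $S,S'$ drawn from it,
\begin{equation*}
\hRad_{S'}(\cH_S)\ge\frac15\big(1+2\gamma+\gamma^2\sqrt d\big)
\frac{BR^2}{\lambda\sqrt T}.
\end{equation*}
\end{proposition}

\subsection{A class independent of the training set}

Risk bounds such as those of~\cite{bm} concern a class that is fixed before the
data are seen. It is therefore useful to know that the constant
in~\eqref{eq:original} remains valid when the supremum also ranges over
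training sets.

\begin{proposition}
\label{prop:union}
Let $\cH_*=\bigcup_S\cH_S$, the union being over all training sets of size $T$.
For every sample $S'$ of size $T$, $\hRad_{S'}(\cH_*)$ is at most the
right-hand side of~\eqref{eq:original}.
\end{proposition}

Here the training points are themselves parameters, so the proof in
Appendix~\ref{app:union} returns to the grouping of~\cite{rab} and to their
features $\x'$ and $\x'\otimes\zb'$. It avoids Gram matrices by reducing to a
single training point. Similar products of an instance with its mask are used
by Hazan, Livni and Mansour~\cite{hlm} and by Bertsimas, Delarue and
Pauphilet~\cite{bdp}.

\section{Conclusion}

Once the training points are moved into the feature map, the complexity bound
for IRR follows from the same computation as the bound for linear predictors.
The resulting estimate is at least as strong as the original for all values of
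the parameters, and for $d\ge2$ it determines the worst-case complexity of the
class to within a factor of five.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $(\vtheta_0,\vtheta_1,\vtheta_2)=(1,\M,\N)$. Reading off the coefficients
of the parameters in~\eqref{eq:kernel} gives
$K_{\M\N}(s,s')=\sum_{p=0}^2\dprod{\vtheta_p}{\Phi_p(s,s')}$, where
\begin{equation*}
\Phi_0=\x^\top\x',\qquad
\Phi_1=\x\otimes(\Zb\x')+\x'\otimes(\Zb'\x),\qquad
\Phi_2=\x\otimes\x'\otimes(\zb\circ\zb').
\end{equation*}
Since $\Zb,\Zb'$ are coordinate projections and $\zb\circ\zb'\in\{0,1\}^d$, we
have $\|\Phi_p\|\le c_pR^2$ with $(c_0,c_1,c_2)=(1,2,\sqrt d)$.

Stack these coefficients over the training set, as
$\F_p(s')=\big(\Phi_p(s_i,s')\big)_{i=1}^T$. Every $h\in\cH_S$ then has the
form
\begin{equation*}
h(s')=\sum_{p=0}^2\dprod{\valpha\otimes\vtheta_p}{\F_p(s')},
\qquad\text{with}\quad
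\|\valpha\otimes\vtheta_p\|\le\frac{B\gamma^p}{\lambda\sqrt T},\quad
\|\F_p(s')\|\le c_pR^2\sqrt T,
\end{equation*}
and $\F_p$ depends on neither $h$ nor $\vsigma$.

For fixed vectors $\mathbf v_1,\dots,\mathbf v_T$, Jensen's inequality and
$\E[\sigma_t\sigma_r]=0$ for $t\ne r$ give
\begin{equation}
\label{eq:jensen}
\E_{\vsigma}\Big\|\sum_t\sigma_t\mathbf v_t\Big\|
\le\Big(\E_{\vsigma}\Big\|\sum_t\sigma_t\mathbf v_t\Big\|^2\Big)^{1/2}
=\Big(\sum_t\|\mathbf v_t\|^2\Big)^{1/2}.
\end{equation}
By Cauchy--Schwarz and then~\eqref{eq:jensen},
\begin{equation*}
\hRad_{S'}(\cH_S)
\le\frac1T\sum_{p=0}^2\frac{B\gamma^p}{\lambda\sqrt T}\,
\E_{\vsigma}\Big\|\sum_{t=1}^T\sigma_t\F_p(s'_t)\Big\|
\le\frac1T\sum_{p=0}^2\frac{B\gamma^p}{\lambda\sqrt T}\,c_pR^2T
=\big(1+2\gamma+\gamma^2\sqrt d\big)\frac{BR^2}{\lambda\sqrt T}.
\end{equation*}
Taking expectations and using $\gamma\le\gamma\sqrt d$
yields~\eqref{eq:original}. \qed

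\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Take the point mass at $s=(R\e_1,\e_1)$, where $\e_1$ is the first standard
basis vector, so that only the first feature is observed. Choose
$\alpha_i=B/(\lambda T)$ for all $i$, $\M=0$, $\N_1=0$, and
$\N_k=\gamma^2\e_1\e_1^\top/\sqrt{d-1}$ for $k\ge2$. These parameters satisfy
the three norm constraints, and the hypothesis they define has
\begin{equation*}
h(s)=\frac{BR^2}{\lambda}\big(1+\gamma^2\sqrt{d-1}\big).
\end{equation*}
The sum $W=\sum_t\sigma_t$ has $\E W^2=T$ and $\E W^4=3T^2-2T\le3T^2$.
H\"older's inequality $\E W^2\le(\E|W|)^{2/3}(\E W^4)^{1/3}$ thus gives
$\E|W|\ge\sqrt{T/3}$, and
\begin{equation*}
\hRad_{S'}(\cH_S)\ge\frac{h(s)\,\E|W|}{T}
\ge\frac{1+\gamma^2\sqrt{d-1}}{\sqrt3}\cdot\frac{BR^2}{\lambda\sqrt T}.
\end{equation*}
Finally, $2\gamma\le1+\gamma^2$ and $d\ge2$ imply
\begin{equation*}
1+2\gamma+\gamma^2\sqrt d\le2+\gamma^2(1+\sqrt d)
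\le(1+\sqrt2)\big(1+\gamma^2\sqrt{d-1}\big),
\end{equation*}
and $(1+\sqrt2)\sqrt3<5$. \qed

\section{Proof of Proposition~\ref{prop:union}}
\label{app:union}

For a single training point $s$, equation~\eqref{eq:kernel} can be written as
$K_{\M\N}(s,s')=\dprod{\uu_s}{\x'}+\dprod{\V_s}{\x'\otimes\zb'}$, where
$\uu_s=\x+\Zb\M^\top\x$ and the $k$th column of $\V_s$ is
$[\x]_k[\M]_{:,k}+[\zb]_k\N_k^\top\x$. The two summands of this column have
norms at most $R\|[\M]_{:,k}\|$ and $R\|\N_k\|$, so the triangle inequality
gives $\|\V_s\|\le(\gamma+\gamma^2)R$. Likewise $\|\uu_s\|\le(1+\gamma)R$.

Since $\sum_i|\alpha_i|\le\sqrt T\|\valpha\|\le B/\lambda$, every $h\in\cH_*$
has the form
\begin{equation*}
h(s')=\dprod{\uu}{\x'}+\dprod{\V}{\x'\otimes\zb'},
\qquad\text{with}\quad
\|\uu\|\le(1+\gamma)\frac{BR}{\lambda},\quad
\|\V\|\le(\gamma+\gamma^2)\frac{BR}{\lambda}.
\end{equation*}
As $\|\x'\|\le R$ and $\|\x'\otimes\zb'\|\le R\sqrt d$, Cauchy--Schwarz
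and~\eqref{eq:jensen} give
\begin{equation*}
\hRad_{S'}(\cH_*)\le(1+\gamma)\frac{BR}{\lambda}\cdot\frac{R}{\sqrt T}
+(\gamma+\gamma^2)\frac{BR}{\lambda}\cdot\frac{R\sqrt d}{\sqrt T},
\end{equation*}
which is the right-hand side of~\eqref{eq:original}. \qed

\end{document}
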